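# A critical exponent for the subdifferential test of strict efficiency in d.c. scalar and vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** At a strict local minimum of order one, the Mordukhovich subdifferential contains a ball centered at the origin. We study when this necessary condition is sufficient. Our problems have $n$ variables and d.c. constraints with a local error bound. Up to a smooth term, the objective is a bounded linear image of an $L_q$-valued convex mapping, $1\le q<\infty$. The subdifferential is that of the scalarized objective plus the indicator of the feasible set, before any sum or chain rule is applied. We prove that its non-Fréchet elements form a set of Hausdorff dimension at most $\min\{n,2q(n-1)/(q+1)\}$, and that this bound is optimal. The ball condition characterizes strict efficiency for all such problems, all ordering cones and all normed image spaces if and only if $(n-2)q\le n$. It then gives the exact constant. This covers finitely many d.c. objectives in every dimension. For differences of convex mappings into $L_q$, with its natural cone and usual norm, the characterization holds for all $n$ and $q$. On every infinite dimensional Banach space it fails already for a scalar d.c. function.

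**Keywords** Strict efficiency · Basic subdifferential · Fréchet subdifferential · D.c. mappings · Non-solid cones · Hausdorff dimension

**Mathematics Subject Classification** 90C29 · 90C26 · 49J52 · 28A78

## 1 Introduction

Strict solutions of order one, also called sharp minima, are those around which the objective grows at least linearly. For nonconvex problems they have been characterized through directional and graphical derivatives, slopes and Fréchet-type subgradients [3,12,17,18]. For the vectorial notion we refer to [11,20].

Durea [5] proved that a strict solution of constant $\mu$ of a Lipschitz problem on an Asplund space satisfies $\mu U_{X^*}\subset\partial f(\bar x)+N(S,\bar x)$, where $\partial$ and $N$ are the Mordukhovich constructions (see also [14]). He carried this condition over to vector problems by scalarization, using a modified solution concept for non-solid cones. His converse results require convexity or Fréchet subgradients, and he observed that $x^2\sin(1/x)$ excludes a general converse. For a nonregular function the basic subdifferential is larger than the Fréchet one, and the question is whether the additional subgradients can fill a ball. For semi-algebraic functions they cannot, as one can deduce from the dimension theorem of [4].

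In this paper we answer the question for objectives built from arbitrary convex functions, possibly infinitely many. The answer depends on the number $n$ of variables and on the integrability exponent $q$ of the family.

- The additional subgradients have Hausdorff dimension at most $\min\{n,2q(n-1)/(q+1)\}$, and no smaller bound holds (Theorems 3.3 and 4.7).
- If $(n-2)q\le n$, equality included, the ball condition is necessary and sufficient and gives the exact constant. This holds for every ordering cone and for d.c. constraints with a local error bound (Theorems 3.6 and 4.2).
- If $(n-2)q>n$, sufficiency fails for the natural cone of $L_q$ under an equivalent norm, and also for a solid cone (Theorem 4.8). It survives for differences of convex mappings into $L_q$ with the natural cone and the usual norm (Theorem 4.4).

Two restrictions apply throughout the positive results. The space of variables is finite dimensional, and the subdifferential is not split by sum or chain rules. Examples 3.8, 3.9 and 4.3 show that neither can be removed.

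Our geometric tool is the cap covering method of Ewald, Larman and Rogers [6], which was applied to d.c. functions in [9,15]. The case $q=1$ is a short consequence of the estimates in those papers. For $q>1$ the scalarized objective need not be d.c., and we reach the critical exponent by truncating multipliers. The counterexamples follow the idea of Whitney's construction [19]. Their closest predecessor is Buczolich's $C^1$ function of two variables whose set of tangent planes has interior points [1].

Section 2 contains the definitions and the covering lemma. Section 3 proves the dimension estimate and the scalar criterion. Section 4 treats vector problems and shows that the exponent is optimal.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of $\mathbb R^n$, $U$ for its closed unit ball, $\operatorname{vol}$ for Lebesgue measure and $\mathcal H^d$ for Hausdorff measure. The indicator, distance and support functions of a set $A$ are $\delta_A$, $d_A$ and $\sigma_A$. Throughout, $Y$ is a normed space, $1\le q<\infty$, and $q'$ is the conjugate exponent. A real function is d.c. if it is a difference of two finite convex functions.

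**Definition 2.1** (see [13]) Let $\Phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous around $\bar x$ and finite at $\bar x$. The Fréchet subdifferential $\hat\partial\Phi(\bar x)$ is the closed convex set of all $v$ such that
$$\Phi(x)\ge\Phi(\bar x)+\langle v,x-\bar x\rangle+o(|x-\bar x|).$$
The basic (Mordukhovich) subdifferential $\partial\Phi(\bar x)$ consists of the limits of $v_k\in\hat\partial\Phi(x_k)$ with $x_k\to\bar x$ and $\Phi(x_k)\to\Phi(\bar x)$. We put
$$E(\Phi,\bar x):=\partial\Phi(\bar x)\setminus\hat\partial\Phi(\bar x).$$

**Definition 2.2** Let $(\Omega,\nu)$ be a measure space. A *convex $L_q$-integrand* is a family of convex functions $g_\omega:\mathbb R^n\to\mathbb R$, $\omega\in\Omega$, such that $g(x):\omega\mapsto g_\omega(x)$ belongs to $L_q(\nu)$ for every $x$. A mapping $f:\mathbb R^n\to Y$ is *$q$-d.c. around $\bar x$* if, near $\bar x$,
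$$f=s+T\circ g,$$
where $s$ is of class $C^1$, $g$ is a convex $L_q$-integrand and $T:L_q(\nu)\to Y$ is linear and bounded.

The difference of two convex $L_q$-integrands is $q$-d.c.: use two copies of $\Omega$. A mapping into $\mathbb R^p$ with d.c. components is $q$-d.c. for every $q$, in particular for $q=1$.

For a compact convex set $A$, a unit vector $u$ and $\eta\ge0$, consider the cap
$$A(u,\eta):=\{a\in A\mid\langle a,u\rangle\ge\sigma_A(u)-\eta\}.$$
For two such sets put
$$H_\eta(A,B):=\bigcup_{|u|=1}\big(A(u,\eta)-B(u,\eta)\big).$$
The next lemma is a version of the estimates in [6,9,15]. We include a proof because we need caps of positive width. The standard facts on convex bodies used in it can be found in [16].

**Lemma 2.3** *Let $A,B\subset LU$ be compact convex sets and $0<\eta\le L$. Then $H_\eta(A,B)$ can be covered by at most $C_n(L/\eta)^{n-1}$ balls of radius $\eta$, where $C_n$ depends only on $n$. In particular, $\mathcal H^{n-1}(H_0(A,B))<\infty$.*

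*Proof* We may suppose that $A$ and $B$ are nonempty. Put $A':=A+\eta U$ and $P:=A'+B\subset3LU$. Every point within distance $\eta/2$ of $H_\eta(A,B)$ has the form $a-b$ with $a\in A'$, $b\in B$ and
$$a+b\in Z:=\operatorname{int}P\cap\bigcup_{|u|=1}P(u,4\eta).$$
For $c\in P$ let $W(c):=(P-c)\cap(c-P)$, so that $c+W(c)$ is the Macbeath region of $c$. By the Brunn–Minkowski inequality, $(\operatorname{vol}W)^{1/n}$ is concave on $P$.

Fix $c\in Z$. Separating $c$ from the convex set $\{z\in P\mid\operatorname{vol}W(z)>\operatorname{vol}W(c)\}$ gives a cap $D=P(u,\tau)$ containing $c$ on which $\operatorname{vol}W\le\operatorname{vol}W(c)$ almost everywhere. If that set is empty, take $D=P$. Then
$$2^{-n}(\operatorname{vol}D)^2=\int_D\operatorname{vol}\big(D\cap(2z-D)\big)\,dz\le\operatorname{vol}D\cdot\operatorname{vol}W(c).$$
The cap $D_c:=P(u,2\tau)$ contains $c+W(c)$ and lies in a translate of $2D$. Hence $\operatorname{vol}D_c\le4^n\operatorname{vol}W(c)$.

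Fix $a_c\in A'(u,0)$ and $b_c\in B(u,0)$. If $a\in A'$, $b\in B$ and $a+b\in D_c$, then both $a+b_c$ and $a_c+b$ lie in $D_c$. Therefore
$$a-b\in a_c-b_c+(D_c-D_c).\tag{1}$$
By the Rogers–Shephard inequality, the set on the right has volume at most $4^n\operatorname{vol}D_c\le16^n\operatorname{vol}W(c)$.

Choose a maximal family $(c_i)$ in $Z$ for which the sets $c_i+\frac13W(c_i)$ are disjoint. It is at most countable. For each $c\in Z$ there are $i$, $m\in W(c)$ and $m_i\in W(c_i)$ with $c+m/3=c_i+m_i/3$. Then
$$2c_i-c=\tfrac12(c+m)+\tfrac12(c_i-m_i)\in P,$$
so $c\in c_i+W(c_i)\subset D_{c_i}$.

The sets $c_i+W(c_i)$ lie in $P$, within distance $8\eta$ of its boundary. This layer has volume at most $8\eta\,\mathcal H^{n-1}(\operatorname{bd}P)$. By (1), the $\eta/2$-neighborhood of $H_\eta(A,B)$ thus has volume at most
$$48^n\sum_i\operatorname{vol}\big(\tfrac13W(c_i)\big)\le48^n\cdot8\eta\,\mathcal H^{n-1}(\operatorname{bd}P)\le C_n'\eta L^{n-1}.$$
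A maximal $\eta$-separated subset of $H_\eta(A,B)$ gives the required centers. □

We shall use two further known results.

- (Fan [8]) Let $V$ be convex and $\Theta$ be compact and convex. Let $\Xi:V\times\Theta\to\mathbb R$ be convex in the first variable, and affine and continuous in the second. If $\max_\theta\Xi(w,\theta)\ge0$ for every $w$, then some $\theta$ satisfies $\Xi(w,\theta)\ge0$ for every $w$.
- (Falconer [7]) Let $J_1,\dots,J_N$ be invertible linear maps of $\mathbb R^n$ of norm less than $1/3$, and let $n-1\le t\le n$. For a linear map $J$ with singular values $s_1\ge\dots\ge s_n$, put $\phi^t(J):=s_1\cdots s_{n-1}s_n^{t-n+1}$. Suppose that $\sum_{i_1,\dots,i_j}\phi^t(J_{i_1}\cdots J_{i_j})\to\infty$ as $j\to\infty$. Then, for almost all $(m_1,\dots,m_N)$, the nonempty compact set $\mathcal K$ with $\mathcal K=\bigcup_i(m_i+J_i\mathcal K)$ has Hausdorff dimension at least $t$.

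## 3 Scalar case

Let $S\subset\mathbb R^n$ be closed and let $\Phi$ be Lipschitz around $\bar x\in S$. We consider the problem
$$(P_S)\qquad\min\Phi(x),\quad x\in S.$$

**Definition 3.1** The point $\bar x$ is a strict local solution of constant $\mu>0$ for $(P_S)$ if $\Phi(x)-\Phi(\bar x)\ge\mu|x-\bar x|$ for all $x\in S$ near $\bar x$.

The first equivalence below is well known. The last assertion reduces our question to the size of the set $E$.

**Proposition 3.2** *For $\mu>0$ consider the statements:*

(a) *$\bar x$ is a strict local solution for $(P_S)$ of every constant in $(0,\mu)$;*

(b) *$\mu U\subset\hat\partial(\Phi+\delta_S)(\bar x)$;*

(c) *$\mu U\subset\partial(\Phi+\delta_S)(\bar x)$.*

*Then* (a)⇔(b)⇒(c). *If $E(\Phi+\delta_S,\bar x)$ is Lebesgue null, all three are equivalent.*

*Proof* The implications (a)⇒(b)⇒(c) follow from the definitions. Assume (b), and let $x_k\to\bar x$ in $S\setminus\{\bar x\}$. Along a subsequence, $(x_k-\bar x)/|x_k-\bar x|\to u$. The Fréchet subgradient $\mu u$ gives $\liminf(\Phi(x_k)-\Phi(\bar x))/|x_k-\bar x|\ge\mu$ along this subsequence, and (a) follows.

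Under (c), the open set $\operatorname{int}(\mu U)\setminus\hat\partial(\Phi+\delta_S)(\bar x)$ lies in $E(\Phi+\delta_S,\bar x)$. If the latter is null, the former is empty, and (b) follows by closedness. □

We now prove the main estimate.

**Theorem 3.3** *Let $f:\mathbb R^n\to Y$ be $q$-d.c. around $\bar x$, let $\varphi:Y\to\mathbb R$ be convex and continuous, and put*
$$\Phi:=\varphi\circ f,\qquad d:=\frac{2q}{q+1}(n-1).$$
*Then $\mathcal H^d(E(\Phi,\bar x))$ is finite, and it is zero if $q>1$ and $n\ge2$. In particular, $E(\Phi,\bar x)$ is Lebesgue null whenever $(n-2)q\le n$.*

*Proof* Let $\bar x=0$ and $f=s+T\circ g$. The Lipschitz constant of $g_\omega$ on $U$ is bounded by a fixed multiple $\Lambda(\omega)$ of the sum of $|g_\omega|$ over the center and the vertices of $[-2,2]^n$. Thus $\Lambda\in L_q$. Discard the set where $\Lambda=0$, and replace $g$, $\nu$, $T$ by $g/\Lambda$, a multiple of $\Lambda^q\nu$, and $z\mapsto T(\Lambda z)$. We may therefore assume that $\nu$ is a probability measure and that every $g_\omega$ is $1$-Lipschitz on $U$.

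By dominated convergence, $f$ and $\Phi$ are directionally differentiable near $0$. They are also Lipschitz there. Let $\lambda$ be a Lipschitz constant of $\varphi$ near $f(0)$, and put
$$\kappa:=\lambda\|T\|,\qquad\Psi:=\Phi'(0;\cdot),\qquad G:=\int g_\omega\,d\nu,\qquad B:=\partial G(0)\subset U.$$

*Step 1: an inequality for Fréchet subgradients.* Let $x$ be near $0$ and $v\in\hat\partial\Phi(x)$. Choose a measurable selection $a_\omega\in\partial g_\omega(x)$, for instance the Steiner point, and put
$$R_\omega(w):=g_\omega(x+w)-g_\omega(x)-\langle a_\omega,w\rangle.$$
This function is convex in $w$, and $0\le g_\omega'(x;w)-\langle a_\omega,w\rangle\le R_\omega(w)$. Hence, for every $w$,
$$\langle v,w\rangle\le\Phi'(x;w)\le\max_{y^*\in\partial\varphi(f(x))}y^*\big(s'(x)w+T\langle a,w\rangle\big)+\kappa\|R(w)\|_q.$$
The last term is the maximum of $\int\theta_0R(w)\,d\nu$ over the weak* compact set $\{\theta_0\ge0,\ \|\theta_0\|_{q'}\le\kappa\}$. By Fan's theorem, a single pair $(y^*,\theta_0)$ satisfies
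$$\langle v,w\rangle\le y^*\big(s'(x)w+T\langle a,w\rangle\big)+\int\theta_0R(w)\,d\nu\quad\text{for all }w.\tag{2}$$
If $\partial\varphi(f(x))=\{y^*\}$, then (2) holds directly with $\theta_0=|T^*y^*|$, and we make this choice.

Put $\theta:=\theta_0+|T^*y^*|$, so that $\|\theta\|_{q'}\le2\kappa$, and put $b:=\int a_\omega\,d\nu\in\partial G(x)$. In (2), substitute $\langle a,w\rangle=g(x+w)-g(x)-R(w)$ and use the subgradient inequality for $y^*$. Then use $\theta\le M+(\theta-M)^+$ and $R_\omega(w)\le2|w|$. For all $M>0$ and all $x+w$ near $0$ we obtain
$$\begin{aligned}\langle v,w\rangle\le{}&\Phi(x+w)-\Phi(x)+M\big[G(x+w)-G(x)-\langle b,w\rangle\big]\\&+2|w|\int(\theta-M)^+d\nu+\lambda\|s(x+w)-s(x)-s'(x)w\|.\end{aligned}\tag{3}$$

*Step 2: passage to the limit.* Let $v\in E(\Phi,0)$, and take $x_k\to0$ and $v_k\in\hat\partial\Phi(x_k)$ with $v_k\to v$. Since $\hat\partial\Phi(0)$ is closed, $t_k:=|x_k|>0$ for large $k$. Let $b_k$ and $\theta_k$ be given by Step 1. As with directional subdifferentials [10], we keep track of the direction of approach. Along a subsequence, $x_k/t_k\to u$ and $b_k\to b\in B$. From $\langle b_k,x_k\rangle\ge G(x_k)-G(0)\ge\sigma_B(x_k)$ we get $b\in B(u,0)$.

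We may also assume that the distributions of $\theta_k$ converge weakly to a probability measure $\pi$ on $[0,\infty)$. The $\theta_k$ are uniformly integrable because $q'>1$. Thus
$$\int(\theta_k-M)^+d\nu\to\varepsilon(M):=\int(t-M)^+d\pi(t).$$
If $q=1$, then $\varepsilon(M)=0$ for $M\ge2\kappa$. If $q>1$, then $\pi$ has a finite moment of order $q'$, and
$$\varepsilon(M)\le M^{1-q'}\int_{t>M}t^{q'}d\pi(t)=o(M^{1-q'})\quad\text{as }M\to\infty.\tag{4}$$
Apply (3) at $x_k$ with $w=t_kz-x_k$, divide by $t_k$ and let $k\to\infty$. This gives, for all $z\in\mathbb R^n$ and $M>0$,
$$\langle v,z-u\rangle\le\Psi(z)-\Psi(u)+M\big[\sigma_B(z)-\langle b,z\rangle\big]+2\varepsilon(M)|z-u|.\tag{5}$$
Taking $z=0$ and $z=2u$, and letting $M\to\infty$, we find $\Psi(u)=\langle v,u\rangle$.

*Step 3: reduction to caps.* Define the compact convex sets
$$B_M:=M(B+U),\qquad A_{M,\eta}:=\{p\mid\langle p,z\rangle\le\Psi(z)+\sigma_{B_M}(z)+\eta|z|\ \text{ for all }z\}.$$
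They do not depend on $v$. Let $\eta\ge2\varepsilon(M)^2/M$. For $|z|=1$,
$$2\varepsilon(M)|z-u|\le\tfrac M2|z-u|^2+\eta=M(1-\langle u,z\rangle)+\eta.$$
By (5) and homogeneity, $p:=v+M(b+u)$ belongs to $A_{M,\eta}$. Moreover,
$$\langle p,u\rangle=\Psi(u)+\sigma_{B_M}(u)\ge\sigma_{A_{M,\eta}}(u)-\eta,$$
and $M(b+u)\in B_M(u,0)$. Consequently,
$$v\in H_\eta(A_{M,\eta},B_M)\quad\text{whenever }\eta\ge2\varepsilon(M)^2/M.\tag{6}$$

*Step 4: counting.* Fix $M_0\ge\max\{1,2\kappa\}$ so large that $A_{M,\eta},B_M\subset3MU$ for $M\ge M_0$ and $\eta\le1$. For such $M$ and $0<\eta\le1$, Lemma 2.3 covers the set in (6) by at most $C_n(3M/\eta)^{n-1}$ balls of radius $\eta$. If $q=1$, take $M=M_0$ and let $\eta\downarrow0$. We get $\mathcal H^{n-1}(E(\Phi,0))<\infty$.

Let $q>1$. Fix $\delta\in(0,1]$ and put $\eta_M:=\delta M^{1-2q'}$. By (4) and (6), $E(\Phi,0)$ is contained in the increasing union of the sets
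$$E_j:=\bigcap_{M\ge M_0+j}H_{\eta_M}(A_{M,\eta_M},B_M),\qquad j\in\mathbb N.$$
Since $d-n+1=(n-1)/(2q'-1)$, we have
$$(M/\eta_M)^{n-1}\eta_M^d=\delta^{d-n+1}.$$
Letting $M\to\infty$ gives $\mathcal H^d(E_j)\le C\delta^{d-n+1}$, with $C$ depending only on $n$ and $q$. The same bound holds for $E(\Phi,0)$. If $n\ge2$, the exponent is positive and we let $\delta\downarrow0$.

Finally, $d\le n$ is equivalent to $(n-2)q\le n$, and equality forces $n\ge3$ and $q>1$. This proves the last assertion. □

Constraints are handled by exact penalization.

**Definition 3.4** The closed set $S$ is *admissible* at $\bar x\in S$ if there is a d.c. function $\gamma$ such that, near $\bar x$, one has $\gamma\ge d_S$, and $\gamma=0$ on $S$.

Closed convex sets and their finite unions are admissible, with $\gamma=d_S$. So is the solution set of finitely many d.c. equations and inequalities which satisfy a local linear error bound.

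**Lemma 3.5** *If $S$ is admissible at $\bar x$ and $\Phi$ is Lipschitz around $\bar x$, then*
$$E(\Phi+\delta_S,\bar x)\subset\bigcup_{\rho\in\mathbb N}E(\Phi+\rho\gamma,\bar x).$$

*Proof* Let $L$ be a local Lipschitz constant of $\Phi$. Take $x\in S$ near $\bar x$, $v\in\hat\partial(\Phi+\delta_S)(x)$ and $\rho\ge L+|v|$. For $z$ near $x$, let $z'$ be a nearest point to $z$ in $S$. Then $|z'-x|\le2|z-x|$ and
$$\Phi(z)+\rho\gamma(z)-\langle v,z-x\rangle\ge\Phi(z')-\langle v,z'-x\rangle\ge\Phi(x)+o(|z-x|).$$
Thus $v\in\hat\partial(\Phi+\rho\gamma)(x)$. Passing to limits, $\partial(\Phi+\delta_S)(\bar x)\subset\bigcup_\rho\partial(\Phi+\rho\gamma)(\bar x)$. It remains to note that $\hat\partial(\Phi+\rho\gamma)(\bar x)\subset\hat\partial(\Phi+\delta_S)(\bar x)$ for every $\rho$. □

**Theorem 3.6** *Let $\Phi=\varphi\circ f$ and $d$ be as in Theorem 3.3, and let $S$ be admissible at $\bar x$. Then $E(\Phi+\delta_S,\bar x)$ has Hausdorff dimension at most $\min\{n,d\}$. If $(n-2)q\le n$ and $\mu>0$, then $\bar x$ is a strict local solution for $(P_S)$ of every constant in $(0,\mu)$ if and only if*
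$$\mu U\subset\partial(\Phi+\delta_S)(\bar x).$$

*Proof* The mapping $(f,\gamma)$ into $Y\times\mathbb R$ is $q$-d.c.: add two atoms to $\Omega$. The function $(y,t)\mapsto\varphi(y)+\rho t$ is convex and continuous. Hence Theorem 3.3 applies to every $\Phi+\rho\gamma$. Now use Lemma 3.5 and Proposition 3.2. □

Taking $q=1$, we obtain converses to the unconstrained case of [5, Theorem 3.7] and to [5, Corollary 3.8], in every finite dimension.

**Corollary 3.7** *The point $\bar x$ is a strict local solution for $(P_S)$ of every constant in $(0,\mu)$ in each of the following cases:*

(i) *$S=\mathbb R^n$, $\Phi$ is d.c. and $\mu U\subset\partial\Phi(\bar x)$;*

(ii) *$S$ is admissible at $\bar x$, $\Phi$ is of class $C^1$ and $\mu U\subset\nabla\Phi(\bar x)+N(S,\bar x)$, where $N(S,\bar x)=\partial\delta_S(\bar x)$.*

The next examples explain the restrictions in these results.

**Example 3.8** Let $X$ be an infinite dimensional Banach space. Write $X=\mathbb R\oplus X_0$ and consider the Lipschitz d.c. function
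$$\Phi(t,w):=\|w\|+\min\{|t|,\|w\|\}.$$
It is nonnegative and vanishes on a line, so $0$ is a minimum point which is not strict. Near a point $(0,w)$ with $w\ne0$ it equals $|t|+\|w\|$. Hence every $(\tau,w^*)$, with $|\tau|\le1$ and $w^*$ a norm-attaining unit functional, is a Fréchet subgradient at points arbitrarily close to $0$.

Let $\|w^*\|<1$. The Josefson–Nissenzweig theorem [2] gives a weak* null sequence of unit functionals $e_k^*\in X_0^*$. Choose $\lambda_k\in[0,2]$ with $\|w^*+\lambda_ke_k^*\|=1$. By the Bishop–Phelps theorem, $w^*+\lambda_ke_k^*$ is within $1/k$ of a norm-attaining unit functional. Weak* sequential limits of Fréchet subgradients are basic subgradients, so $(\tau,w^*)\in\partial\Phi(0)$ for $|\tau|\le1$. Thus $0\in\operatorname{int}\partial\Phi(0)$.

**Example 3.9** Let $\Phi(x)=-|x|$ on $\mathbb R^2$ and $S=\mathbb R\times\{0\}$. Then $\partial\Phi(0)+N(S,0)=[-1,1]\times\mathbb R$ contains $U$, although $0$ is not a local solution. So $\partial(\Phi+\delta_S)$ cannot be replaced by its sum rule estimate.

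## 4 Vectorial case

Let $K\subset Y$ be a closed convex pointed cone, $f:\mathbb R^n\to Y$, and let $S\subset\mathbb R^n$ be closed. We consider the problem
$$(P_V)\qquad\min f(x),\quad x\in S.$$

**Definition 4.1** ([11], [5, Definition 4.1]) A point $\bar x\in S$ is a local strict solution of constant $\mu>0$ for $(P_V)$ if $d_{-K}(f(x)-f(\bar x))\ge\mu|x-\bar x|$ for all $x\in S$ near $\bar x$.

For $e\in\operatorname{int}K$, let $\varphi_e(y):=\inf\{t\mid y\in te-K\}$ be the usual separating functional. It is convex and continuous. By [5, Lemma 4.5], $\bar x$ is a local strict solution for $(P_V)$ exactly when it is a strict local minimum point of $\varphi_e(f(\cdot)-f(\bar x))$ on $S$.

**Theorem 4.2** *Let $f$ be $q$-d.c. around $\bar x$ with $(n-2)q\le n$, and let $S$ be admissible at $\bar x$. For any $K$, solid or not, and any $\mu>0$, the point $\bar x$ is a local strict solution for $(P_V)$ of every constant in $(0,\mu)$ if and only if*
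$$\mu U\subset\partial\big(d_{-K}(f(\cdot)-f(\bar x))+\delta_S\big)(\bar x).\tag{7}$$
*If $e\in\operatorname{int}K$, then $\bar x$ is a local strict solution if and only if*
$$0\in\operatorname{int}\partial\big(\varphi_e(f(\cdot)-f(\bar x))+\delta_S\big)(\bar x).\tag{8}$$

*Proof* Apply Theorem 3.6 with $\varphi=d_{-K}(\cdot-f(\bar x))$ and with $\varphi=\varphi_e(\cdot-f(\bar x))$. □

The same argument with $d_{-K-e}$ characterizes the $e$-strict solutions of [5, Section 4.2]. The theorem covers finitely many d.c. objectives for all $n$, every $q$ for $n\le2$, and $q=2$ for $n\le4$.

**Example 4.3** Let $f(x)=(x,-|x|)$ on $S=\mathbb R$, with $K=\mathbb R^2_+$ and $e=(1,1)$. For $y^*=(t,1-t)$, $t\in[0,1]$, one has $\partial(y^*\circ f)(0)=\{2t-1,1\}$. The union of these sets is $[-1,1]$, so the multiplier condition of [5, Theorem 4.6] holds. Yet $0$ is not even a local weak Pareto solution. So the subdifferential in (8) cannot be replaced by its chain rule estimate.

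### 4.1 The case of the natural cone of $L_q$

The natural cone of an infinite dimensional $L_q$ space has empty interior. With the usual norm, no relation between $n$ and $q$ is needed.

**Theorem 4.4** *Let $Y=L_q(\nu)$ with its usual norm, $1\le q<\infty$, and let $K$ be the cone of nonnegative functions. Let $f=g-h$, where $g,h$ are convex $L_q$-integrands on $\mathbb R^n$, and let $S$ be admissible at $\bar x$. Then $\bar x$ is a local strict solution for $(P_V)$ of every constant in $(0,\mu)$ if and only if (7) holds.*

*Proof* By Theorem 4.2 we may suppose $q>1$. Let $\bar x=0$ and $g(0)=h(0)=0$. We have $d_{-K}(y)=\|y^+\|_q$ and $f^+=\max\{g,h\}-h$, so we may suppose $f\ge0$. After the change of density used in Theorem 3.3, $\nu$ is finite and $g_\omega,h_\omega$ are $1$-Lipschitz on $U$.

By Lemma 3.5 and Proposition 3.2, it suffices to show that $E(\Phi,0)$ is null for
$$\Phi:=\|f(\cdot)\|_q+p_1-p_2,$$
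where $p_1,p_2$ are finite convex functions. We follow the proof of Theorem 3.3 for the mapping $(f,p_1-p_2)$, with $\varphi(y,t)=\|y\|_q+t$ and the integrand formed by $g,h,p_1,p_2$. Its normalization now involves only constant factors. Take $v\in E(\Phi,0)$, with $x_k,t_k,u,b$ as in Step 2.

Suppose first that $f'(0;u)\ne0$ in $L_q$. Then $0\le f(x_k)\le2t_k$, while $\|f(x_k)\|_q/t_k$ has a positive limit. The norm has at $f(x_k)$ the unique subgradient $(f(x_k)/\|f(x_k)\|_q)^{q-1}$, and these functions are uniformly bounded. By the choice made after (2), so are the $\theta_k$. Thus $\varepsilon(M)=0$ for some integer $M\ge1$, and (6) gives $v\in H_0(A_{M,0},B_M)$.

Suppose now that $f'(0;u)=0$. Put $P_i:=\partial p_i(0)$ and choose $a_i\in P_i(u,0)$. Let $w$ be orthogonal to $B(u,0)-B(u,0)$. Then
$$\sigma_B(u+\tau w)-\langle b,u+\tau w\rangle=o(|\tau|).$$
The function $\sigma_B$ is a positively weighted sum of $p_1'(0;\cdot)$, $p_2'(0;\cdot)$ and the integrals of $g_\omega'(0;\cdot)$ and $h_\omega'(0;\cdot)$. All these functions are convex. Hence, for almost every $\omega$, each of them is differentiable at $u$ along the line $u+\mathbb Rw$.

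Since $f_\omega'(0;\cdot)$ is nonnegative and vanishes at $u$, its derivative along this line is zero. Dominated convergence gives $\|f'(0;u+\tau w)\|_q=o(|\tau|)$, and therefore
$$\Psi(u+\tau w)-\Psi(u)=\tau\langle a_1-a_2,w\rangle+o(|\tau|).$$
In (5) take $z=u+\tau w$, divide by $|\tau|$, let $\tau\to0$ from both sides and then let $M\to\infty$. We get $\langle v-a_1+a_2,w\rangle=0$.

Thus $v-a_1+a_2$ lies in the span of the symmetric convex set $B(u,0)-B(u,0)$, hence in an integer multiple of it. So $v\in H_0(P_1+MB,P_2+MB)$ for some integer $M\ge1$.

In both cases $v$ belongs to a fixed countable union of sets which are null by Lemma 2.3. □

### 4.2 Optimality of the exponent

Let $n\ge2$ and $k:=n-1$. We identify $\ell=(p,\tau)\in\mathbb R^k\times\mathbb R$ with the affine function $\ell(\xi)=\langle p,\xi\rangle+\tau$. For $0<\alpha<1$, call a bounded set $\mathcal K\subset\mathbb R^n$ *$\alpha$-tangential* if there are a map $z:\mathcal K\to[-1,1]^k$ and $C>0$ such that
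$$\ell'(z(\ell))\le\ell(z(\ell))+C\|z(\ell)-z(\ell')\|_\infty^{1+\alpha}\quad\text{for all }\ell,\ell'\in\mathcal K.\tag{9}$$
We first construct large sets of this kind and then realize them as sets of subgradients.

**Lemma 4.5** (i) *If $0<\alpha<(n-2)/n$, the cube $Q:=[-1,1]^n$ is $\alpha$-tangential.*

(ii) *If $0<\alpha<1$ and $t<\min\{n,2k/(1+\alpha)\}$, there is an $\alpha$-tangential set of Hausdorff dimension at least $t$.*

*Proof* Let $r>0$ be small, and let $\Gamma\subset[-\frac12,\frac12]^k$ be a grid of step $4r$ with at least $(4r)^{-k}$ points. For $c\in\Gamma$ define a linear map of $\mathbb R^n$ by
$$(J_c\ell)(\xi):=r^{1+\alpha}\ell\big((\xi-c)/r\big).$$
Its norm is $O(r^\alpha)$ and its determinant is $r^{1+n\alpha}$. By induction,
$$(J_{c_1}\cdots J_{c_j}\ell)(\xi)=r^{j(1+\alpha)}\ell\Big(r^{-j}\Big(\xi-\sum_{i\le j}r^{i-1}c_i\Big)\Big).\tag{10}$$

Take any vectors $(m_c)_{c\in\Gamma}$, and let $\mathcal K$ be the nonempty compact set with $\mathcal K=\bigcup_c(m_c+J_c\mathcal K)$. We claim that $\mathcal K$ is $\alpha$-tangential. For $\ell=\ell_0\in\mathcal K$, choose successively $c_j\in\Gamma$ and $\ell_j\in\mathcal K$ with $\ell_{j-1}=m_{c_j}+J_{c_j}\ell_j$. Put
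$$z(\ell):=\sum_{j\ge1}r^{j-1}c_j\in[-1,1]^k.$$
If $\ell$ and $\ell'$ have the same first $j$ digits, then $\ell-\ell'=J_{c_1}\cdots J_{c_j}(\ell_j-\ell_j')$. By (10),
$$|(\ell-\ell')(z(\ell))|\le C_1r^{j(1+\alpha)},$$
where $C_1$ depends only on $\mathcal K$. If the next digits differ, then $\|z(\ell)-z(\ell')\|_\infty\ge2r^{j+1}$, and (9) follows. If all digits agree, let $j\to\infty$. This proves the claim.

(i) For small $r$ we have $(r^2/n)Q\subset J_cQ\subset Q$. Choose the $m_c$ independently and uniformly in $2Q$. A fixed point of $Q$ belongs to $m_c+\frac12J_cQ$ with probability $4^{-n}r^{1+n\alpha}$. It belongs to none of these sets with probability at most
$$\exp\big(-4^{-2n}r^{n\alpha-(n-2)}\big).$$
The cube has a net of mesh $r^2/(2n)$, in the supremum norm, with $O(r^{-2n})$ points. Since $n\alpha<n-2$, for small $r$ some choice of $(m_c)$ covers the whole net. Then $Q\subset\bigcup_c(m_c+J_cQ)$, and iteration gives $Q\subset\mathcal K$.

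(ii) We may suppose $t\ge k$. By (10), a product of $j$ maps $J_c$ is the composition of $\operatorname{diag}(r^{j\alpha},\dots,r^{j\alpha},r^{j(1+\alpha)})$ with a shear. These shears and their inverses are uniformly bounded. The sum in Falconer's theorem is therefore at least a constant multiple of
$$\Big((4r)^{-k}r^{k\alpha+(t-k)(1+\alpha)}\Big)^j=\Big(4^{-k}r^{t(1+\alpha)-2k}\Big)^j.$$
For small $r$ this tends to infinity, and that theorem gives the conclusion. □

Write points of $\mathbb R^n$ as $(\xi,t)\in\mathbb R^k\times\mathbb R$, and let $\Pi:=\{(\xi,t)\mid\|\xi\|_\infty<3t\}$. Recall that $d_{-K}(y)=\|y^+\|$ for the natural cone and any lattice norm.

**Lemma 4.6** *Let $1/q<\alpha<1$ and let $\mathcal K$ be $\alpha$-tangential. There are a bounded interval $\Omega$, an equivalent lattice norm $\|\cdot\|_0$ on $L_q(\Omega)$, a number $\beta\ge1$ and a mapping $F:\mathbb R^n\to L_q(\Omega)$ such that:*

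(i) *the functions $F_\omega$ are concave, positively homogeneous, uniformly Lipschitz, and nonpositive outside $\Pi$;*

(ii) *for every $(p,\tau)\in\mathcal K$, the vector $(p,\tau+\beta)$ is a Fréchet subgradient of $\Phi_0:=\|F(\cdot)^+\|_0$ at some point of $\Pi$.*

*Proof* Let $\Omega$ consist of three copies of $[-2,2]$ for each $i\le k$, placed side by side. On these three copies define $F^0_\omega(\xi,t)$ to be, respectively,
$$4t-|\xi_i-\omega t|,\qquad2t+\xi_i,\qquad2t-\xi_i.$$
Put $F_\omega:=\min\{F_\omega^0,\,12t-4\|\xi\|_\infty\}$. Then (i) holds. For $\xi\in[-2,2]^k$ we have $F_\omega(\xi,1)=F_\omega^0(\xi,1)\in[0,4]$.

For $\zeta\in[-1,1]$ let
$$w_\zeta(\omega):=\tfrac12\alpha(1+\alpha)|\omega-\zeta|^{\alpha-1}.$$
These functions are bounded in $L_{q'}(-2,2)$, because $\alpha>1/q$ means $(1-\alpha)q'<1$. Comparing second derivatives shows that, on $[-2,2]$, the function
$$s\mapsto\int_{-2}^2w_\zeta(\omega)(4-|s-\omega|)\,d\omega+|s-\zeta|^{1+\alpha}$$
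is affine, with coefficients bounded uniformly in $\zeta$.

Moreover, after adding a sufficiently large constant, the members of any bounded family of affine functions become combinations of the functions $2\pm\xi_i$ with bounded nonnegative coefficients. Hence, for large $\beta$, there is a bounded family $(y_\ell)_{\ell\in\mathcal K}$ of nonnegative functions in $L_{q'}(\Omega)$ with
$$\int y_\ell F(\xi,1)=\beta+\ell(\xi)-C\sum_{i\le k}|\xi_i-z_i(\ell)|^{1+\alpha},\qquad\xi\in[-2,2]^k.\tag{11}$$
Here $C$ and $z$ are as in (9). We take $\beta\ge1$ so large that also $\beta+\ell(z(\ell))\ge1$ for all $\ell\in\mathcal K$.

Choose $\epsilon>0$ with $\epsilon\|F(\xi,1)\|_q\le1$ on $[-2,2]^k$, and define
$$\|y\|_0:=\max\Big\{\epsilon\|y\|_q,\ \sup_{\ell\in\mathcal K}\int y_\ell|y|\Big\}.$$
This is an equivalent lattice norm. We have $\Phi_0\ge\int y_\ell F(\cdot)$ everywhere. By (9) and (11), equality holds at $(z(\ell),1)\in\Pi$. By (11) and homogeneity, the minorant is differentiable at that point, with gradient $(p,\tau+\beta)$ when $\ell=(p,\tau)$. This proves (ii). □

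**Theorem 4.7** *Let $n\ge2$ and $1\le q<\infty$. The supremum of the Hausdorff dimensions of the sets $E(\varphi\circ f,\bar x)$, over all $Y$, $f$ and $\varphi$ as in Theorem 3.3, equals*
$$\min\Big\{n,\frac{2q}{q+1}(n-1)\Big\}.$$

*Proof* The upper bound follows from Theorem 3.3. For $q=1$, the function $-|x|$ attains it at the origin.

Let $q>1$ and $1/q<\alpha<1$. Apply Lemma 4.6 to a set given by Lemma 4.5 (ii). By homogeneity, $\mathcal K+(0,\beta)\subset\partial\Phi_0(0)$. On the other hand, $\Phi_0$ is nonnegative and vanishes on $\mathbb R^n\setminus\Pi$, whose convex hull is $\mathbb R^n$. So $\hat\partial\Phi_0(0)=\{0\}$. Thus the supremum is at least $\min\{n,2k/(1+\alpha)\}$, and we let $\alpha\downarrow1/q$. □

Beyond the critical exponent, the additional subgradients can fill a ball around the origin.

**Theorem 4.8** *Suppose that $(n-2)q>n$, and let $S=\mathbb R^n$.*

(i) *Let $K$ be the natural cone of $L_q(\mathbb R)$. There are an equivalent lattice norm on $L_q(\mathbb R)$ and a mapping $f$, with $-f$ a convex $L_q$-integrand, such that (7) holds at $0$ for some $\mu>0$, but $0$ is not a local strict solution.*

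(ii) *There are a solid closed convex pointed cone in $\mathbb R\times L_q(\mathbb R)$, an interior point $e$ of it and a $q$-d.c. mapping such that (8) holds at $0$, but $0$ is not a local strict solution.*

*Proof* (i) Choose $\alpha$ with $1/q<\alpha<(n-2)/n$. By Lemma 4.5 (i), we can apply Lemma 4.6 with $\mathcal K=Q$. We place rescaled copies of $F$ in disjoint cones.

Let $j_0$ be a large integer. For each of the $2n$ vectors $a=\pm e_1,\dots,\pm e_n$ and each $j\ge j_0$, choose a unit vector $u_{a,j}$ with $|u_{a,j}-a|=1/j$. In orthonormal coordinates $x=(\xi,t)$ with $t=\langle x,u_{a,j}\rangle$, put
$$f_{a,j}(x):=\lambda_jF(j^3\xi,t),\qquad\lambda_j:=\Big(1+\frac1{2\beta}\Big)^{-j}.$$
This mapping is nonpositive outside the open cone $\Pi_{a,j}:=\{j^3\|\xi\|_\infty<3t\}$, whose angular radius is $O(j^{-3})$. For large $j_0$ these cones are pairwise disjoint, and none contains $e_1$.

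Let $f:=(f_{a,j})$, with each component on its own copy of $\Omega$, and identify the union of the copies with $\mathbb R$. Since $\sum_j(\lambda_jj^3)^q<\infty$, the mapping $-f$ is a convex $L_q$-integrand. We use the equivalent lattice norm
$$\|y\|:=\Big(\sum_{a,j}\|y_{a,j}\|_0^q\Big)^{1/q}.$$
The function $\Phi:=d_{-K}\circ f=\|f(\cdot)^+\|$ vanishes on $\mathbb R_+e_1$, so $0$ is not a local strict solution.

On $\Pi_{a,j}$ we have $\Phi(x)=\lambda_j\Phi_0(j^3\xi,t)$. By Lemma 4.6 (ii) and homogeneity, $\partial\Phi(0)$ contains every $v$ which satisfies, for some $a$ and $j\ge j_0$,
$$|v|\le j^3\lambda_j,\qquad|\langle v,u_{a,j}\rangle-\beta\lambda_j|\le\lambda_j.\tag{12}$$

Let $v\ne0$ be small. Choose $a$ with $\langle v,a\rangle\ge|v|/\sqrt n$, and then $j$ with
$$\beta\lambda_j\le\langle v,a\rangle<\beta\lambda_{j-1}=(\beta+\tfrac12)\lambda_j.$$
Then $|v|\le\sqrt n(\beta+1)\lambda_j$ and
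$$|\langle v,u_{a,j}\rangle-\beta\lambda_j|\le\tfrac12\lambda_j+|v|/j.$$
Since $j\to\infty$ as $v\to0$, (12) holds for all sufficiently small $v\ne0$. Also $0\in\partial\Phi(0)$, because $\Phi\ge0=\Phi(0)$. Hence (7) holds for some $\mu>0$.

(ii) With the same norm and the same $f$, take the cone $\{(t,y)\mid\|y\|\le t\}$, the point $e=(1,0)$ and the mapping $x\mapsto(0,f(x)^+)$. This mapping is $q$-d.c., because $f^+=(-f)^+-(-f)$. Here $\varphi_e(t,y)=t+\|y\|$, so the scalarized objective is the function $\Phi$ of part (i). □

Theorems 4.2 and 4.8 together show that the ball condition characterizes strict efficiency for all $q$-d.c. problems in $n$ variables with admissible constraints if and only if $(n-2)q\le n$.
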